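\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{Necessary and sufficient copula conditions for distribution-free comparisons of sums of two risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a risk and $Z$ a noise, both integrable, with copula $C$. Navarro and Zapata proved that $X+Z$ dominates $X$ in the convex (increasing convex) order if $Z$ is symmetric around zero (right skewed) and $C(u,v)+C(u,1-v)\geq u$. We extend their result to two noises with a common copula and prove its converses. The sum $X+Z_2$ dominates $X+Z_1$ in the increasing convex order for all risks and all such copulas if and only if the difference $\delta$ of the quantile functions of $Z_2$ and $Z_1$ satisfies $\delta(v)+\delta(w)\geq0$ for $v+w>1$. No other copula gives the comparison for all these noises, even for one fixed continuous risk. For symmetric noises we find the least possible increase of each stop-loss premium. We also address the extension to stronger orders proposed by those authors. For risks in the corresponding log-concavity classes, we characterize the copulas for which $X+Z$ dominates $X$ in the dispersive or excess wealth order for all noises, and in the hazard rate, mean residual life, reversed hazard rate or likelihood ratio order for all nonnegative noises. In the last case, only independence qualifies.
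\end{abstract}

\section{Introduction}

Suppose that a loss $X$ is perturbed by a noise $Z$, so that the amount finally paid is $X+Z$. If the two terms are dependent, the noise may aggravate the loss or it may hedge it. One would like to decide that $X+Z$ is the riskier position from the copula $C$ of $(X,Z)$ and a few qualitative features of the marginal distributions. More generally, given two noises $Z_1$ and $Z_2$, one would like to know when the larger noise produces the riskier sum.

The classical criteria \cite{RS70,S65} are stated in terms of $E(Z|X)$. Guan et al.\ \cite{GHW24} showed that it is enough to control the mean of $Z$ on the tails of $X$. Navarro and Zapata \cite{NZ25} derived from this a distribution-free result: a copula property called wPQD, which is weaker than positive quadrant dependence (PQD), gives the convex order for symmetric noises and the increasing convex order for right skewed noises. They also defined a stronger property, sPQD, from which they drew the same convex comparison. Their conditions are sufficient ones, and the main problem that they left open is the extension to orders such as the hazard rate and likelihood ratio orders. Sums with a common conditionally increasing copula, a much stronger assumption, were compared in \cite{BBSS12,MS01}. Other ordering and ageing properties of dependent sums can be found in \cite{NP22,NS22}, and the independent case is treated in \cite{SS07}.

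Our aim is to enlarge the conclusion of the main result of \cite{NZ25} and to replace sufficient conditions with exact ones. We identify all the pairs of noises for which $X+Z_1$ and $X+Z_2$ are in the increasing convex order for every risk and every wPQD copula. The result of \cite{NZ25} is the sufficiency part of the case $Z_1=0$. We prove that wPQD cannot be weakened, and we do the same for sPQD, PQD and stochastic increasingness. For symmetric noises and wPQD copulas we add an attainable lower bound for the increase in the stop-loss premium. Then we find the exact copula conditions for six further orders, under log-concavity assumptions on $X$ and, for four of them, with $Z\geq0$. To our knowledge these characterizations are new. The cases of sufficiency that we know from the literature are indicated where they appear.

Section 2 contains the notation and the earlier results. The characterizations are proved in Section 3 and collected in Table \ref{table1}. Section 4 gives examples, one of which answers the question in \cite{NZ25} of whether PQD implies sPQD. Section 5 closes with conclusions and open problems.

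\section{Preliminary results}

All risks and noises belong to the set $\mathcal L_1$ of integrable random variables, and monotonicity is understood in the weak sense. For a random variable $Y$ with cumulative distribution function (CDF) $F_Y$, we write $\bar F_Y=1-F_Y$, $\pi_Y(t)=E(Y-t)_+$ and $F_Y^{-1}(p)=\inf\{y:F_Y(y)\geq p\}$. The function $F_Y^{-1}$ is left-continuous, and $F_Y^{-1}(p)>y$ if and only if $p>F_Y(y)$. A probability density function (PDF) is denoted by $f_Y$.

We need the following orders; see \cite{SS07} for their properties.
\begin{itemize}
\item Stochastic order: $X\leq_{ST}Y$ if $\bar F_X\leq\bar F_Y$.
\item Increasing convex order: $X\leq_{ICX}Y$ if $\pi_X\leq\pi_Y$ or, equivalently, if $\int_p^1F_X^{-1}\leq\int_p^1F_Y^{-1}$ for all $p$ (\cite{SS07}, Theorem 4.A.3). If the means are also equal, we have the convex order $X\leq_{CX}Y$. The increasing concave order $X\geq_{ICV}Y$ means $-X\leq_{ICX}-Y$.
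\item Dispersive order: $X\leq_{DISP}Y$ if $F_Y^{-1}-F_X^{-1}$ is increasing.
\item Excess wealth order: $X\leq_{EW}Y$ if $\pi_X(F_X^{-1}(p))\leq\pi_Y(F_Y^{-1}(p))$ for all $p\in(0,1)$.
\item Hazard rate (HR), mean residual life (MRL), reversed hazard rate (RH) and likelihood ratio (LR) orders: $X$ is smaller than $Y$ if
$$k_X(t)k_Y(s)\leq k_X(s)k_Y(t)\ \text{ for all }s\leq t,$$
where $k$ stands for $\bar F$, $\pi$, $F$ and $f$, respectively.
\end{itemize}

An absolutely continuous risk $X$ is called IFR, DMRL, DRHR or ILR if, respectively, $\bar F_X$, $\pi_X$, $F_X$ or $f_X$ is log-concave on $\mathbb R$. Every log-concave function $k:\mathbb R\to[0,\infty)$ satisfies
\begin{equation}\label{LC}
k(x-h)k(y)\leq k(x)k(y-h)\ \text{ for all }x\leq y\text{ and }h\geq0.
\end{equation}

Let $(U,V)$ have the copula $C$ as its CDF. A vector $(X,Z)$ with marginal CDFs $F,G$ and joint CDF $C(F(x),G(z))$ has the law of $(F^{-1}(U),G^{-1}(V))$. Since only laws matter, we always take
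$$X=F^{-1}(U),\qquad Z=G^{-1}(V),\qquad Z_i=G_i^{-1}(V),\quad i=1,2.$$
Thus $(X,Z_1)$ and $(X,Z_2)$ share the copula $C$, and ``for all $Z$'' means that $G$ varies while $C$ is fixed. We put
$$\delta=G_2^{-1}-G_1^{-1}.$$
This function is integrable and left-continuous, and it has at most countably many discontinuities.

The first two dependence properties below are the properties $wPQD(Z|X)$ and $sPQD(Z|X)$ of \cite{NZ25}. The others are classical (see \cite{N06}). The copula $C$ is:
\begin{itemize}
\item wPQD if $C(u,v)+C(u,1-v)\geq u$ for all $u,v$;
\item sPQD if, for each $u$, $\partial_2C(u,v)\geq\partial_2C(u,1-v)$ for almost all $v\in(0,1/2)$;
\item PQD if $C(u,v)\geq uv$ for all $u,v$;
\item $RTI(Z|X)$ if $\Pr(V>v|U>u)$ is increasing in $u$ for all $v$;
\item $SI(X|Z)$ if it is concave in $v$, $SI(Z|X)$ if it is concave in $u$, and $SD(Z|X)$ if it is convex in $u$.
\end{itemize}
We do not assume that $C$ has a density. Let $K(u,v)$ be a regular version of $\Pr(V>v|U=u)$, so that $C(u,v)=\int_0^u[1-K(s,v)]ds$. If $C$ is $SI(Z|X)$ (resp.\ $SD(Z|X)$), we choose $K$ increasing (resp.\ decreasing) in $u$. Such a version is $1-\lim_{w\downarrow v}\partial_1^+C(u,w)$ for $0<u<1$ and $v<1$, extended to $u=0,1$ by limits, with $K(u,1)=0$.

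A noise is \emph{symmetric} if $-Z$ and $Z$ have the same law. It is \emph{right skewed} if $G(-z)\leq1-G(z)$ at all continuity points $z\geq0$ of $G$. This is the same as $-Z\leq_{ST}Z$, that is,
\begin{equation}\label{RS}
G^{-1}(v)+G^{-1}(1-v)\geq0\ \text{ for almost all }v\in(0,1).
\end{equation}
Symmetry corresponds to equality in \eqref{RS}, and $Z$ is \emph{left skewed} if $-Z$ is right skewed. The result that we improve is the following.

\begin{proposition}[Propositions 3.6, 3.8 and 3.9 in \cite{NZ25}]\label{NZ}
Let $C$ be wPQD. Then $X\leq_{CX}X+Z$ if $Z$ is symmetric, $X\leq_{ICX}X+Z$ if $Z$ is right skewed, and $X\geq_{ICV}X+Z$ if $Z$ is left skewed.
\end{proposition}

Our necessity proofs use small perturbations, as in the theories of expectation dependence \cite{W87} and marginal conditional stochastic dominance \cite{SY94}. If $F$ is continuous, $T\in\mathcal L_1$, $u\in(0,1)$ and $t=F^{-1}(u)$, then
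\begin{equation}\label{lim}
\lim_{\eps\downarrow0}\frac{\pi_{X+\eps T}(t)-\pi_X(t)}{\eps}=E(T\ind_{\{U>u\}}).
\end{equation}
Indeed, $[(X+\eps T-t)_+-(X-t)_+]/\eps$ is dominated by $|T|$ and tends to $T\ind_{\{X>t\}}=T\ind_{\{U>u\}}$ outside the null event $\{X=t\}$.

\section{Main results}

Several of the dependence properties above say that $U$ becomes stochastically larger when $V$ moves from an interval to another one on its right. They differ only in the pairs of intervals allowed, so we can treat them together.

\begin{definition}
A \emph{scheme} is a family $\A$ of pairs $(I,J)$ of nonempty open subintervals of $(0,1)$ with $\sup I\leq\inf J$. The copula $C$ is $PD(\A)$ if
$$\Pr(U>u|V\in I)\leq\Pr(U>u|V\in J)\ \text{ for all }u\text{ and all }(I,J)\in\A.$$
Let $\B(\A)$ be the set of bounded measurable functions $b:(0,1)\to[0,\infty)$ whose average over $I$ is at most their average over $J$ for all $(I,J)\in\A$. We write $Z_1\leq_{\A}Z_2$ if $\int_0^1\delta(v)b(v)dv\geq0$ for all $b\in\B(\A)$.
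\end{definition}

The relation $\leq_\A$ depends only on $G_1$ and $G_2$, and it will be made explicit in Proposition \ref{explicit}. First we show that $PD(\A)$ and $\leq_\A$ together give the ICX order, and that neither can be relaxed.

\begin{proposition}\label{main}
Let $\A$ be a scheme and consider the comparison
\begin{equation}\label{comp}
X+Z_1\leq_{ICX}X+Z_2.
\end{equation}
\begin{itemize}
\item[(i)] If $C$ is $PD(\A)$ and $Z_1\leq_\A Z_2$, then \eqref{comp} holds for every $F$.
\item[(ii)] If $C$ is not $PD(\A)$ and $F$ is continuous, then \eqref{comp} fails for some noises $Z_1\leq_\A Z_2$ with zero means and finitely many values.
\item[(iii)] If $Z_1\leq_\A Z_2$ does not hold, then \eqref{comp} fails for some absolutely continuous $PD(\A)$ copula and some uniformly distributed $X$.
\end{itemize}
\end{proposition}
\begin{proof}
$(i)$ Fix $t$ and let $b(v)=\Pr(X+Z_1>t|V=v)$. Given $(I,J)\in\A$, put $z=G_1^{-1}(\sup I)$. Then $Z_1\leq z$ on $\{V\in I\}$ and $Z_1\geq z$ on $\{V\in J\}$. Hence
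\begin{align*}
\Pr(X+Z_1>t|V\in I)&\leq\Pr(U>F(t-z)|V\in I)\\
&\leq\Pr(U>F(t-z)|V\in J)\\
&\leq\Pr(X+Z_1>t|V\in J),
\end{align*}
which means that $b\in\B(\A)$. As $(y+d)_+-y_+\geq d\,\ind_{\{y>0\}}$ for all real $y,d$,
$$\pi_{X+Z_2}(t)-\pi_{X+Z_1}(t)\geq E\big(\delta(V)\ind_{\{X+Z_1>t\}}\big)=\int_0^1\delta(v)b(v)dv\geq0.$$
This last step is the criterion of \cite{GHW24} for the pair $(X+Z_1,Z_2-Z_1)$.

$(ii)$ There are $u\in(0,1)$ and $(I,J)\in\A$ such that $E(\eta(V)\ind_{\{U>u\}})<0$, where $\eta=\ind_J/|J|-\ind_I/|I|$. Since $\eta$ is a step function with zero integral, $\eta=\eta_2-\eta_1$ almost everywhere for some increasing left-continuous step functions $\eta_1,\eta_2$ with zero integrals. The noises $Z_i=\eps\eta_i(V)$, $\eps>0$, satisfy $Z_1\leq_\A Z_2$ by the definition of $\B(\A)$. For $t=F^{-1}(u)$, \eqref{lim} gives
$$\lim_{\eps\downarrow0}\frac{\pi_{X+Z_2}(t)-\pi_{X+Z_1}(t)}{\eps}=E(\eta(V)\ind_{\{U>u\}})<0,$$
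so \eqref{comp} fails for small $\eps$.

$(iii)$ Take $b\in\B(\A)$ with $\int_0^1\delta b<0$. After rescaling we can assume that $b\leq1/2$, and then $p=\int_0^1b\in(0,1/2]$. The function
$$c(u,v)=\begin{cases}(1-b(v))/(1-p),&u\leq1-p,\\ b(v)/p,&u>1-p,\end{cases}$$
has integral one in each variable, so it is the PDF of a copula. For this copula,
$$\Pr(U>u|V=v)=\begin{cases}1-u(1-b(v))/(1-p),&u\leq1-p,\\ (1-u)b(v)/p,&u>1-p.\end{cases}$$
For each $u$ this is an increasing affine function of $b(v)$, and so the copula is $PD(\A)$. Let $X=U/\eps$ and $t=(1-p)/\eps$. By \eqref{lim}, as $\eps\downarrow0$,
$$\pi_{X+Z_2}(t)-\pi_{X+Z_1}(t)=\frac{\pi_{U+\eps Z_2}(1-p)-\pi_{U+\eps Z_1}(1-p)}{\eps}$$
tends to $E(\delta(V)\ind_{\{U>1-p\}})=\int_0^1\delta b<0$.
\end{proof}

We apply this result to the schemes
\begin{align*}
\A_W&=\{((0,v),(1-v,1)):0<v\leq1/2\},\\
\A_S&=\{((v,w),(1-w,1-v)):0\leq v<w\leq1/2\},\\
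\A_P&=\{((0,v),(v,1)):0<v<1\},
\end{align*}
and to the scheme $\A_{all}$ of all admissible pairs. Note that
$$\Pr(U\leq u|v<V<w)=\frac{C(u,w)-C(u,v)}{w-v}.$$
Therefore $PD(\A_W)$ is wPQD, $PD(\A_P)$ is PQD and $PD(\A_{all})$ is $SI(X|Z)$. The property $PD(\A_S)$ says that the Lipschitz function $v\mapsto C(u,v)+C(u,1-v)$ is increasing on $[0,1/2]$, which is sPQD. We abbreviate the orders of the first three schemes as $\leq_W$, $\leq_S$ and $\leq_P$.

\begin{proposition}\label{explicit}
For $Z_1,Z_2\in\mathcal L_1$, the following equivalences hold.
\begin{itemize}
\item[(i)] $Z_1\leq_WZ_2$ if and only if
\begin{equation}\label{W}
\delta(v)+\delta(w)\geq0\ \text{ for all }v,w\in(0,1)\text{ with }v+w>1.
\end{equation}
\item[(ii)] $Z_1\leq_SZ_2$ if and only if $\delta(1-v)\geq0$ and $\delta(v)+\delta(1-v)\geq0$ for almost all $v\in(0,1/2)$.
\item[(iii)] $Z_1\leq_PZ_2$ if and only if $\int_0^1\delta_*(v)dv\geq0$, where $\delta_*(v)=\inf_{v\leq w<1}\delta(w)$.
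\item[(iv)] $Z_1\leq_{\A_{all}}Z_2$ if and only if $Z_1\leq_{ICX}Z_2$.
\end{itemize}
\end{proposition}
\begin{proof}
$(i)$ Assume that $Z_1\leq_WZ_2$. For $v+w>1$ and $0<\eps<v+w-1$, let $b=\ind_{(v-\eps,v)}+\ind_{(w-\eps,w)}$. Since $1-w<v-\eps$, for each $s\in(0,1/2]$ we have
$$|(v-\eps,v)\cap(0,s)|\leq|(1-w,1-w+\eps)\cap(0,s)|=|(w-\eps,w)\cap(1-s,1)|.$$
The same holds with $v$ and $w$ interchanged, so $b\in\B(\A_W)$. Dividing $\int\delta b\geq0$ by $\eps$ and letting $\eps\downarrow0$, we get \eqref{W} by left-continuity.

Conversely, assume \eqref{W}. Taking $v=w$ shows that $\delta\geq0$ on $(1/2,1)$. For $v\in(0,1/2)$ define the decreasing function
$$g(v)=\sup_{v<s\leq1/2}\max(-\delta(s),0).$$
Then $0\leq g(v)\leq\delta(1-v)$ by \eqref{W}, so $g$ is integrable. Also, $\delta(v)\geq-g(v)$ at the continuity points of $\delta$. Hence, for $b\in\B(\A_W)$,
\begin{align*}
\int_0^1\delta(v)b(v)dv&\geq\int_0^{1/2}g(v)[b(1-v)-b(v)]dv\\
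&=\int_0^\infty\int_{\{g>y\}}[b(1-v)-b(v)]\,dv\,dy.
\end{align*}
Each set $\{g>y\}$ is empty or an interval starting at zero, so the inner integrals are nonnegative.

$(ii)$ A bounded $b\geq0$ belongs to $\B(\A_S)$ if and only if $b(1-v)\geq b(v)$ for almost all $v<1/2$. Thus $b(v)$ and $b(1-v)-b(v)$ are two arbitrary bounded nonnegative functions on $(0,1/2)$. The claim follows from
$$\int_0^1\delta b=\int_0^{1/2}[\delta(v)+\delta(1-v)]b(v)dv+\int_0^{1/2}\delta(1-v)[b(1-v)-b(v)]dv.$$

$(iii)$ The elements of $\B(\A_P)$ are the nonnegative multiples of the bounded PDFs on $(0,1)$ that are stochastically larger than the uniform law. The function $\delta_*$ is increasing and $\delta_*\leq\delta$, so its integral exists in $[-\infty,\infty)$. If this integral is nonnegative, then $\int\delta b\geq\int\delta_*b\geq\int\delta_*\geq0$ for each such PDF $b$.

For the converse, take $n\geq2$, $0<\eps<1/n$ and $w_j\in[j/n,1)$ for $1\leq j<n$. The uniform law on $(w_j-\eps,w_j)$ is stochastically larger than that on $((j-1)/n,j/n)$, and therefore
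$$b=\frac1{n\eps}\sum_{j=1}^{n-1}\ind_{(w_j-\eps,w_j)}+\ind_{(1-1/n,1)}\in\B(\A_P).$$
In the inequality $\int\delta b\geq0$, let $\eps\downarrow0$ and then take the infimum over the $w_j$. This gives
$$0\leq\frac1n\sum_{j=1}^{n-1}\delta_*(j/n)+\int_{1-1/n}^1\delta\leq\int_{1/n}^1\delta_*+\int_{1-1/n}^1\delta.$$
The right-hand side tends to $\int_0^1\delta_*$ as $n\to\infty$.

$(iv)$ Up to null sets, $\B(\A_{all})$ consists of the bounded nonnegative increasing functions. These are mixtures of multiples of the functions $\ind_{(p,1)}$, so the order says that $\int_p^1\delta\geq0$ for all $p$.
\end{proof}

For $\A_{all}$, the sufficiency in Proposition \ref{main} is essentially known \cite{BBSS12,MS01}. With equal means, $\leq_P$ is the mean-preserving dispersive order studied in \cite{LM94}. The scheme $\A_W$ gives the announced improvement of Proposition \ref{NZ}.

\begin{proposition}\label{wPQD}
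Given $G_1$ and $G_2$, the comparison \eqref{comp} holds for all risks and all wPQD copulas if and only if \eqref{W} holds. For $Z_1=0$, \eqref{W} holds if and only if $Z_2$ is right skewed. Moreover, for a copula $C$ and a fixed continuous $F$, the following conditions are equivalent:
\begin{itemize}
\item[(i)] $C$ is wPQD.
\item[(ii)] $X+Z_1\leq_{ICX}X+Z_2$ for all $Z_1,Z_2$ satisfying \eqref{W}.
\item[(iii)] $X\leq_{ICX}X+Z$ for all right skewed $Z$.
\item[(iv)] $X+Z_1\leq_{CX}X+Z_2$ for all symmetric $Z_1\leq_{DISP}Z_2$.
\item[(v)] $X\leq_{CX}X+Z$ for all symmetric $Z$ with at most three values.
\end{itemize}
Condition $(i)$ implies the others also when $F$ is not continuous.
\end{proposition}
\begin{proof}
The first assertion and $(i)\Rightarrow(ii)$ follow from Propositions \ref{main} and \ref{explicit}.

If $\delta$ is increasing, then \eqref{W} is equivalent to $\delta(s)+\delta(1-s)\geq0$ for almost all $s$. Indeed, \eqref{W} gives this inequality at the continuity points of $\delta$, and $\delta(v)+\delta(w)\geq\delta(s)+\delta(1-s)$ whenever $1-w<s<v$. By \eqref{RS}, this proves the assertion about $Z_1=0$ and shows that $(ii)$ implies $(iii)$ and $(iv)$. Each of these implies $(v)$.

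For $0\leq v\leq1/2$, let
\begin{equation}\label{e}
e_v=\ind_{(1-v,1)}-\ind_{(0,v]}.
\end{equation}
If $(i)$ fails, then in the proof of Proposition \ref{main}$(ii)$ we can take $\eta_1=0$ and $\eta_2=e_v/v$ for some $v>0$. Hence $(v)$ fails.
\end{proof}

Next we determine what sPQD adds to wPQD. For symmetric noises, it allows us to replace the dispersive order with the weaker comparison of absolute values.

\begin{proposition}\label{sPQD}
If $C$ is sPQD, then $X+Z_1\leq_{CX}X+Z_2$ for all $X$ and all symmetric $Z_1,Z_2$ with $|Z_1|\leq_{ST}|Z_2|$. Conversely, if this comparison holds for one continuous $F$ and all such noises, then $C$ is sPQD.
\end{proposition}
\begin{proof}
For symmetric noises, $\delta(v)+\delta(1-v)=0$ almost everywhere, and the quantile function of $|Z_i|$ is $s\mapsto G_i^{-1}((1+s)/2)$. By Proposition \ref{explicit}$(ii)$, $Z_1\leq_SZ_2$ is then equivalent to $|Z_1|\leq_{ST}|Z_2|$, and Proposition \ref{main}$(i)$ applies. If $C$ is not sPQD, then in the proof of Proposition \ref{main}$(ii)$ we can take $\eta_1=e_v/(w-v)$ and $\eta_2=e_w/(w-v)$ for some $0\leq v<w\leq1/2$. The resulting noises are symmetric and $|Z_1|\leq|Z_2|$.
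\end{proof}

\begin{remark}
The four properties wPQD, sPQD, PQD and $SI(X|Z)$ are unchanged if $(U,V)$ is replaced with $(1-U,1-V)$. So the preceding results can be applied to $(-X,-Z_1)$ and $(-X,-Z_2)$. For these schemes, the exact condition on the noises for $X+Z_1\geq_{ICV}X+Z_2$ is thus $-Z_1\leq_\A-Z_2$. This contains the ICV part of Proposition \ref{NZ}.
\end{remark}

Under the hypotheses of the CX part of Proposition \ref{NZ}, we can also say by how much the stop-loss premium must increase.

\begin{proposition}\label{gap}
If $C$ is wPQD and $Z$ is symmetric, then, for all $t$,
\begin{equation}\label{bound}
\pi_{X+Z}(t)-\pi_X(t)\geq\frac12\int_0^\infty\big[\Pr(|Z|>s)-\Pr(|X-t|>s)\big]_+ds.
\end{equation}
For each $F$, each symmetric $G$ and each $t$, equality holds for some wPQD copula.
\end{proposition}
\begin{proof}
Let $\sigma_s(y)=\ind_{\{y>s\}}-\ind_{\{y<-s\}}$. Considering equal and opposite signs, we see that
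$$|y+z|=\max(|y|,|z|)+\int_0^\infty\sigma_s(y)\sigma_s(z)ds.$$
By symmetry, $\sigma_s(Z)=e_v(V)$ almost surely, with $v=\Pr(Z>s)\leq1/2$. As $\sigma_s(X-t)$ is an increasing function of $U$, the property $PD(\A_W)$ gives $E(\sigma_s(X-t)\sigma_s(Z))\geq0$. Therefore
\begin{align*}
E|X+Z-t|&\geq E\max(|X-t|,|Z|)\\
&\geq\int_0^\infty\max\{\Pr(|X-t|>s),\Pr(|Z|>s)\}ds.
\end{align*}
We obtain \eqref{bound} by subtracting $E|X-t|$, since $2\pi_Y(t)=E|Y-t|+E(Y)-t$ and $E(Z)=0$.

To get equality, start from a uniform $U$ and $X=F^{-1}(U)$. The randomized probability integral transform of $|X-t|$ is a uniform variable $R$ such that $|X-t|$ is almost surely an increasing function of $R$. Let $\xi$ be a fair random sign independent of $(U,R)$ and put $V=(1+\xi R)/2$. Then $V$ is uniform and $(U,V)$ has the law of $(U,1-V)$. So the copula is wPQD and $E(\sigma_s(X-t)\sigma_s(Z))=0$ for all $s>0$. Moreover, $|Z|=G^{-1}((1+R)/2)$ almost surely, which is also increasing in $R$. Both inequalities above are then equalities.
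\end{proof}

We now turn to the stronger variability orders EW and DISP. Both are handled with one inequality, whose proof is the Neyman--Pearson argument.

\begin{proposition}\label{shift}
Let $k:\mathbb R\to[0,\infty)$ be log-concave and let $a:\mathbb R^2\to[0,1]$ be a Borel function that is increasing in its first variable. Assume that
$$\Psi(t)=\int_{-\infty}^\infty k(x)a(x,t-x)dx\quad\text{and}\quad\Psi_0(t)=\int_t^\infty k(x)dx$$
are finite for all $t$. If $k(x_0)>0$, $h>0$ and $\rho=k(x_0-h)/k(x_0)$, then
\begin{equation}\label{NP}
\Psi(t-h)-\rho\Psi(t)\leq\Psi_0(x_0-h)-\rho\Psi_0(x_0)\ \text{ for all }t.
\end{equation}
\end{proposition}
\begin{proof}
By \eqref{LC}, $k(x-h)-\rho k(x)$ is nonpositive for $x\leq x_0$ and nonnegative for $x\geq x_0$. Using first the monotonicity of $a$ and then $0\leq a\leq1$, we get
\begin{align*}
\Psi(t-h)&=\int_{-\infty}^\infty k(x-h)a(x-h,t-x)dx\\
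&\leq\int_{-\infty}^\infty k(x-h)a(x,t-x)dx\\
&\leq\rho\Psi(t)+\int_{x_0}^\infty[k(x-h)-\rho k(x)]dx.\qedhere
\end{align*}
\end{proof}

For independent $X$ and $Z$, the comparisons in the next proposition are known (see \cite{LT81} and Sections 3.B and 3.C of \cite{SS07}). No symmetry or sign condition is imposed on $Z$.

\begin{proposition}\label{var}
Let $F$ and $C$ be given.
\begin{itemize}
\item[(i)] If $X$ is ILR, then $X\leq_{DISP}X+Z$ for all $Z$ if and only if $C$ is $SI(Z|X)$.
\item[(ii)] If $X$ is IFR, then $X\leq_{EW}X+Z$ for all $Z$ if and only if $C$ is $RTI(Z|X)$.
\end{itemize}
The `only if' parts hold for every continuous $F$, and they only require noises with two values.
\end{proposition}
\begin{proof}
Let $Y=X+Z$. For $p\in(0,1)$, put $x_0=F^{-1}(p)$ and $t=F_Y^{-1}(p)$. By continuity, $\bar F(x_0)=1-p$.

Suppose that $X$ has a log-concave PDF $f$ and that $C$ is $SI(Z|X)$. We apply Proposition \ref{shift} with $k=f$ and $a(x,z)=K(F(x),G(z))$, so that $\Psi=\bar F_Y$ and $\Psi_0=\bar F$. Here $f(x_0)>0$ because $x_0$ is interior to the support. For $q\in(0,p)$, take $h=x_0-F^{-1}(q)>0$. Since $\bar F_Y(t)\leq1-p=\bar F(x_0)$, \eqref{NP} gives $\bar F_Y(t-h)\leq\bar F(x_0-h)=1-q$. Thus $F_Y^{-1}(q)\leq t-h$, that is,
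$$F^{-1}(p)-F^{-1}(q)\leq F_Y^{-1}(p)-F_Y^{-1}(q).$$

Suppose now that $X$ is IFR and that $C$ is $RTI(Z|X)$. We take $k=\bar F$ and $a(x,z)=\Pr(Z>z|X>x)$, with $a(x,z)=1$ if $\bar F(x)=0$. Then $\Psi_0=\pi_X$ and
$$\Psi(y)=\int_{-\infty}^\infty\Pr(y-Z<x<X)dx=\pi_Y(y).$$
For every $h>0$ we have $\rho=\bar F(x_0-h)/(1-p)>1$ and
$$\pi_Y(t-h)\geq\pi_Y(t)+h(1-p),\qquad\pi_X(x_0-h)\leq\pi_X(x_0)+h\rho(1-p).$$
Inserting these bounds in \eqref{NP} and dividing by $\rho-1$, we get $\pi_X(x_0)-\pi_Y(t)\leq h(1-p)$. The EW order follows by letting $h\downarrow0$.

For the converses, let $F$ be continuous and write $\Phi_Y(p)=\int_p^1F_Y^{-1}$. For any event $A$ of probability $1-p$ and any real $x$, we have the standard inequalities
$$E(Y\ind_A)\leq\Phi_Y(p)\leq(1-p)x+\pi_Y(x),$$
with equality on the right for $x=F_Y^{-1}(p)$. Take $Y=X+\eps\ind_{\{V>v\}}$, $A=\{U>p\}$ and $x=x_0$. Then $\Delta_\eps=(\Phi_Y-\Phi_X)/\eps$ satisfies
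$$\Pr(U>p,V>v)\leq\Delta_\eps(p)\leq\frac{\pi_Y(x_0)-\pi_X(x_0)}{\eps}.$$
By \eqref{lim}, $\Delta_\eps(p)\to\Pr(U>p,V>v)=1-p-v+C(p,v)$ as $\eps\downarrow0$.

If $X\leq_{DISP}Y$ for all $\eps$, then each $\Delta_\eps$ is concave, and hence so is $C(\cdot,v)$. Finally, $\Phi_Y(p)/(1-p)$ is locally absolutely continuous with derivative $\pi_Y(F_Y^{-1}(p))/(1-p)^2$ almost everywhere, and likewise for $X$. So, if $X\leq_{EW}Y$ for all $\eps$, then each $\Delta_\eps(p)/(1-p)$ is increasing in $p$, and hence so is its limit $\Pr(V>v|U>p)$.
\end{proof}

It remains to study the orders HR, MRL, RH and LR. The HR, RH and LR orders imply the ST order, and $\eps X\leq_{ST}\eps X+Z$ for all $\eps>0$ forces $Z\geq0$. For this reason we now consider nonnegative noises. For HR and MRL we have an exact criterion for each pair $(F,C)$, with no shape assumption on $F$.

\begin{proposition}\label{HR}
Let $X$ have a PDF $f$ and let $x_F=\sup\{x:F(x)<1\}$. For $v\in[0,1]$ and $x<x_F$, define
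$$\lambda_v(x)=\frac{f(x)}{\bar F(x)}K(F(x),v),\qquad\mu_v(x)=\frac{\bar F(x)}{\pi_X(x)}\Pr(V>v|U>F(x)).$$
\begin{itemize}
\item[(i)] $X\leq_{HR}X+Z$ for all $Z\geq0$ if and only if each $\lambda_v$ is almost everywhere equal to an increasing function on $(-\infty,x_F)$.
\item[(ii)] $X\leq_{MRL}X+Z$ for all $Z\geq0$ if and only if each $\mu_v$ is increasing on $(-\infty,x_F)$.
\end{itemize}
The `only if' parts only require noises with at most two values.
\end{proposition}
\begin{proof}
For $Z\geq0$ we have
\begin{equation}\label{diff}
\bar F_{X+Z}(t)-\bar F(t)=\Pr(X\leq t<X+Z)=\int_0^\infty f(t-s)K(F(t-s),G(s))ds
\end{equation}
and $\pi_{X+Z}(t)-\pi_X(t)=\int_0^\infty\Pr(X>t-s,Z>s)ds$. Thus, for $t<x_F$,
\begin{align}
\frac{\bar F_{X+Z}(t)}{\bar F(t)}-1&=\int_0^\infty\lambda_{G(s)}(t-s)\frac{\bar F(t-s)}{\bar F(t)}ds,\label{r1}\\
\frac{\pi_{X+Z}(t)}{\pi_X(t)}-1&=\int_0^\infty\mu_{G(s)}(t-s)\frac{\pi_X(t-s)}{\pi_X(t)}ds.\label{r2}
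\end{align}
The two orders hold if and only if the respective left-hand sides are increasing on $(-\infty,x_F)$.

To prove necessity, note that $\lambda_1=\mu_1=0$, and take $Z=\eps\ind_{\{V>v\}}$ with $v\in[0,1)$. Then $G(s)=v$ for $0\leq s<\eps$ and $G(s)=1$ for $s\geq\eps$. Divide \eqref{r1} and \eqref{r2} by $\eps$ and let $\eps\downarrow0$. The first expression tends to $\lambda_v(t)$ for almost all $t$, by Lebesgue's differentiation theorem. The second tends to $\mu_v(t)$ for all $t$, by continuity. Monotonicity is preserved in the limit.

To prove sufficiency in $(ii)$, note that $\mu_0=-(\log\pi_X)'$, so $\pi_X$ is log-concave. By \eqref{LC}, the integrand in \eqref{r2} is a product of two nonnegative increasing functions of $t$.

In $(i)$, the condition for $v=0$ says that $\bar F$ is log-concave. The function $\tilde\lambda_v(x)=\lim_n n\int_{x-1/n}^x\lambda_v$ is jointly Borel, is increasing in $x$ and, for each $v$, equals $\lambda_v$ almost everywhere. By Fubini's theorem, \eqref{r1} holds with $\tilde\lambda$ in place of $\lambda$ for almost all $t$. By \eqref{LC}, the new right-hand side is increasing in $t$. The left-hand side is right-continuous, so it is increasing too.
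\end{proof}

Now we can give the distribution-free answers. For the product copula the four comparisons are classical (see Chapters 1 and 2 of \cite{SS07}).

\begin{proposition}\label{free}
For a copula $C$, the following equivalences hold.
\begin{itemize}
\item[(i)] $X\leq_{HR}X+Z$ for all IFR $X$ and all $Z\geq0$ if and only if $C$ is $SI(Z|X)$.
\item[(ii)] $X\leq_{MRL}X+Z$ for all DMRL $X$ and all $Z\geq0$ if and only if $C$ is $RTI(Z|X)$.
\item[(iii)] $X\leq_{RH}X+Z$ for all DRHR $X$ and all $Z\geq0$ if and only if $C$ is $SD(Z|X)$.
\item[(iv)] $X\leq_{LR}X+Z$ for all ILR $X$ and all $Z\geq0$ if and only if $C(u,v)=uv$.
\end{itemize}
The `only if' parts only require noises with at most two values and a single risk: a standard exponential one in $(i)$, $(ii)$ and $(iv)$, and $X=\log U$ in $(iii)$.
\end{proposition}
\begin{proof}
Under the conditions in $(i)$ and $(ii)$, the functions $\lambda_v$ and $\mu_v$, respectively, are products of two nonnegative increasing functions (for a suitable version of $f$). For a standard exponential $X$ and $x>0$, they reduce to $K(F(x),v)$ and $\Pr(V>v|U>F(x))$. Hence $(i)$ and $(ii)$ follow from Proposition \ref{HR}.

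$(iii)$ Let $C$ be $SD(Z|X)$ and let $F$ be log-concave. If $F(t)=0$, then $F_{X+Z}(t)=0$. If $F(t)>0$, we condition on $U=wF(t)$ to get
$$\frac{F_{X+Z}(t)}{F(t)}=\int_0^1\big[1-K\big(wF(t),G(d_w(t))\big)\big]dw,$$
where $d_w(t)=t-F^{-1}(wF(t))\geq0$. For $t'>t$ and $d=d_w(t)$, \eqref{LC} gives
$$F(t'-d)\geq\frac{F(t-d)}{F(t)}F(t')=wF(t'),$$
and so $d_w(t')\geq d$. As $K$ is decreasing in both variables, the integrand is increasing in $t$, which proves the RH order.

Conversely, take $X=\log U$ and $Z=\eps\ind_{\{V>v\}}$. The functions $[1-F_{X+Z}(t)/F(t)]/\eps$ are decreasing and, by \eqref{diff}, they tend to $K(e^t,v)$ for almost all $t<0$ as $\eps\downarrow0$. Hence $C$ is convex in $u$.

$(iv)$ For the product copula, $f_{X+Z}(t)=Ef(t-Z)$, and the LR order follows by taking expectations in \eqref{LC} with $k=f$ and $h=Z$. Conversely, let $X$ be standard exponential. The LR order implies the HR order, so $C$ is concave in $u$ by $(i)$. For $Z=m\ind_{\{V>v\}}$ with $m>0$, we have
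$$\frac{f_{X+Z}(t)}{f(t)}=1-K(F(t),v)\ \text{ for almost all }t\in(0,m).$$
This ratio is increasing and $m$ is arbitrary, so $C$ is also convex in $u$. Thus $C$ is linear in $u$, and its boundary values give $C(u,v)=uv$.
\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Comparison&Risks&Noises&Copula\\
\hline
$X+Z_1\leq_{ICX}X+Z_2$&all&$Z_1\leq_WZ_2$&wPQD\\
$X+Z_1\leq_{ICX}X+Z_2$&all&$Z_1\leq_SZ_2$&sPQD\\
$X+Z_1\leq_{ICX}X+Z_2$&all&$Z_1\leq_PZ_2$&PQD\\
$X+Z_1\leq_{ICX}X+Z_2$&all&$Z_1\leq_{ICX}Z_2$&$SI(X|Z)$\\
$X\leq_{EW}X+Z$&IFR&all&$RTI(Z|X)$\\
$X\leq_{DISP}X+Z$&ILR&all&$SI(Z|X)$\\
$X\leq_{MRL}X+Z$&DMRL&$Z\geq0$&$RTI(Z|X)$\\
$X\leq_{HR}X+Z$&IFR&$Z\geq0$&$SI(Z|X)$\\
$X\leq_{RH}X+Z$&DRHR&$Z\geq0$&$SD(Z|X)$\\
$X\leq_{LR}X+Z$&ILR&$Z\geq0$&independence\\
\hline
\end{tabular}
\caption{Each comparison holds for all the integrable risks and noises in its row if and only if the copula has the property in the last column.}\label{table1}
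\end{table}

\section{Examples}

The first example compares two noises that are neither right nor left skewed.

\begin{example}
Let $Z_1=-\log(1-V)-1$ be a centered exponential noise and let $Z_2=Z_1+2V-1$. Both have mean zero and neither is symmetric, so \eqref{RS} and its reverse fail for both. Proposition \ref{NZ} does not apply to them. However, $\delta(v)=2v-1$ satisfies \eqref{W}, and hence $X+Z_1\leq_{CX}X+Z_2$ for every risk and every wPQD copula.

This comparison holds even when $X+Z_1$ does not dominate $X$. For the wPQD copula in Example 4.2 of \cite{NZ25}, the events $\{U>1/2\}$ and $\{1/4<V<3/4\}$ coincide almost surely. So
$$E(Z_1\ind_{\{U>1/2\}})=\int_{1/4}^{3/4}(-\log s-1)ds=\frac14\log\frac{16}{27}<0.$$
By \eqref{lim}, $X\leq_{CX}X+Z_1$ fails for $X=U/\eps$ with $\eps$ small. \hfill$\square$
\end{example}

The second example shows that PQD does not imply sPQD, and that Proposition \ref{sPQD} is false under PQD.

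\begin{example}
Let $B=(1/4,1/2)\cup(3/4,1)$ and let $(U,V)$ be uniformly distributed on
$$\big((0,1/2)\times((0,1)\setminus B)\big)\cup\big((1/2,1)\times B\big).$$
Both marginals are uniform. The law of $V$ given $U=u>1/2$ is the law of $V$ given $U=u<1/2$ shifted by $1/4$. Therefore $C$ is $SI(Z|X)$, and in particular it is PQD. It is not sPQD, because
$$\Pr(U>1/2\,|\,1/4<V<1/2)=1>0=\Pr(U>1/2\,|\,1/2<V<3/4).$$
Thus the direction of conditioning matters in the implication from SI to sPQD stated in \cite{NZ25}: it requires concavity in $v$, which is $SI(X|Z)$.

Take $X=2\cdot\ind_{\{U>1/2\}}$, $Z_1=e_{1/4}(V)$ and $Z_2=e_{1/2}(V)$, with $e_v$ as in \eqref{e}. The noises are symmetric and $|Z_1|\leq|Z_2|$. On the four quarters of the range of $V$, the sum $X+Z_1$ equals $-1,2,0,3$ and the sum $X+Z_2$ equals $-1,1,1,3$. The larger noise reduces the variance from $5/2$ to $2$. \hfill$\square$
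\end{example}

In the third example, Proposition \ref{HR} gives the HR order under negative dependence.

\begin{example}
For the Farlie--Gumbel--Morgenstern copula $C(u,v)=uv+\theta uv(1-u)(1-v)$, $\theta\in[-1,1]$, we have
$$K(u,v)=(1-v)[1+\theta v(2u-1)].$$
If $X$ is standard exponential, then $X\leq_{HR}X+Z$ for all $Z\geq0$ if and only if $\theta\geq0$, while $X\leq_{LR}X+Z$ for all $Z\geq0$ if and only if $\theta=0$. If $X$ is uniform on $(0,1)$, then $\lambda_v(x)=0$ for $x<0$ and
$$\lambda_v(x)=(1-v)\left[\frac{1+\theta v}{1-x}-2\theta v\right]\ \text{ for }0<x<1.$$
This function is nonnegative and increasing. So, for the uniform risk, $X\leq_{HR}X+Z$ holds for all $Z\geq0$ and all $\theta\in[-1,1]$. \hfill$\square$
\end{example}

\section{Conclusions}

The main result of \cite{NZ25} is one case of a two-sided characterization. Condition \eqref{W} describes the pairs of noises that give ICX-ordered sums for all risks and all wPQD copulas, and wPQD describes the copulas that give ordered sums for all those pairs. The same correspondence holds for every scheme of intervals. For symmetric noises, \eqref{bound} gives the least increase of each stop-loss premium over the wPQD copulas.

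The problem of the stronger orders has different answers for HR and LR. For nonnegative noises, the HR comparison holds for all IFR risks exactly under $SI(Z|X)$, whereas the LR comparison holds for all ILR risks only under independence. In particular, wPQD is not enough for either of them.

Some questions remain open. We do not have criteria for a fixed pair $(F,C)$, like those in Proposition \ref{HR}, for the RH and LR orders. We do not know the exact copula conditions for the EW and DISP orders when only symmetric noises are admitted. It would also be useful to have necessary conditions for sums of more than two risks.

\begin{thebibliography}{99}

\bibitem{BBSS12} Balakrishnan, N., Belzunce, F., Sordo, M.A., Su\'arez-Llorens, A. (2012). Increasing directionally convex orderings of random vectors having the same copula, and their use in comparing ordered data. \emph{Journal of Multivariate Analysis} 105, 45--54.

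\bibitem{GHW24} Guan, Y., Huang, M., Wang, R. (2024). A new characterization of second-order stochastic dominance. \emph{Insurance: Mathematics and Economics} 119, 261--267.

\bibitem{LM94} Landsberger, M., Meilijson, I. (1994). Co-monotone allocations, Bickel--Lehmann dispersion and the Arrow--Pratt measure of risk aversion. \emph{Annals of Operations Research} 52, 97--106.

\bibitem{LT81} Lewis, T., Thompson, J.W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. \emph{Journal of Applied Probability} 18, 76--90.

\bibitem{MS01} M\"uller, A., Scarsini, M. (2001). Stochastic comparison of random vectors with a common copula. \emph{Mathematics of Operations Research} 26, 723--740.

\bibitem{NP22} Navarro, J., Pellerey, F. (2022). Preservation of ILR and IFR aging classes in sums of dependent random variables. \emph{Applied Stochastic Models in Business and Industry} 38, 240--261.

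\bibitem{NS22} Navarro, J., Sarabia, J.M. (2022). Copula representations for the sum of dependent risks: models and comparisons. \emph{Probability in the Engineering and Informational Sciences} 36, 320--340.

\bibitem{NZ25} Navarro, J., Zapata, J.M. (2025). Stochastic dominance of sums of risks under dependence conditions. arXiv:2503.05348.

\bibitem{N06} Nelsen, R.B. (2006). \emph{An Introduction to Copulas}, 2nd ed. Springer, New York.

\bibitem{RS70} Rothschild, M., Stiglitz, J.E. (1970). Increasing risk: I. A definition. \emph{Journal of Economic Theory} 2, 225--243.

\bibitem{SS07} Shaked, M., Shanthikumar, J.G. (2007). \emph{Stochastic Orders}. Springer, New York.

\bibitem{SY94} Shalit, H., Yitzhaki, S. (1994). Marginal conditional stochastic dominance. \emph{Management Science} 40, 670--684.

\bibitem{S65} Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Annals of Mathematical Statistics} 36, 423--439.

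\bibitem{W87} Wright, R. (1987). Expectation dependence of random variables, with an application in portfolio theory. \emph{Theory and Decision} 22, 111--124.

\end{thebibliography}

\end{document}
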